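# Sharp Bounds on the Parameter Dependence of the Local Convergence of ADMM for Quadratic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized alternating direction method of multipliers (ADMM) converges at a local linear rate on convex quadratic programs. We ask how its speed on a fixed problem can depend on the penalty $\beta>0$ and the relaxation factor $\alpha\in(0,2)$. Speed is measured by the number of iterations needed to halve the distance to the solution set from the worst nearby start. Under the usual assumptions, we prove an inequality that compares any two parameter choices. In particular, changing $\beta$ by a factor $\kappa$ costs at most an absolute constant times $\kappa$. If the solution and multiplier are unique, the iteration count also lies between two explicit functions determined by three constants. In that case there is no further restriction. For $\alpha$ bounded away from 2, every function that satisfies the inequality and the two bounds is attained, up to constant factors, by a quadratic program in standard form.

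**Key words.** alternating direction method of multipliers, quadratic program, local linear convergence, penalty parameter, lower bound

**AMS subject classifications.** 90C20, 90C25, 65K10

## 1. Introduction

The alternating direction method of multipliers (ADMM) goes back to [8, 11]. We consider it for the quadratic program

$$\min\ \theta_1(x)+\theta_2(y)\quad\text{s.t.}\quad Ax+By=b, \tag{1.1}$$

where $b\in\mathbb R^l$ and each $\theta_i$ is a convex quadratic function plus the indicator function of a polyhedron. We assume throughout that (1.1) has a solution and that $B$ has full column rank. The generalized ADMM of [5] is

$$\begin{cases}
x^{k+1}\in\arg\min_x\ \theta_1(x)-x^TA^T\lambda^k+\frac\beta2\|Ax+By^k-b\|^2,\\[2pt]
y^{k+1}=\arg\min_y\ \theta_2(y)-y^TB^T\lambda^k+\frac\beta2\|\alpha Ax^{k+1}-(1-\alpha)(By^k-b)+By-b\|^2,\\[2pt]
\lambda^{k+1}=\lambda^k-\beta\big(\alpha Ax^{k+1}-(1-\alpha)(By^k-b)+By^{k+1}-b\big),
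\end{cases} \tag{1.2}$$

with $\beta>0$ and $\alpha\in(0,2)$. The classical method has $\alpha=1$.

Write $v=(y,\lambda)$, and let $\Omega^*$ be the set of these components of the KKT points. Han and Yuan [12] proved that near $\Omega^*$,

$$\operatorname{dist}^2_{H_\alpha}(v^{k+1},\Omega^*)\le\frac1{1+\xi}\operatorname{dist}^2_{H_\alpha}(v^k,\Omega^*),\qquad
H_\alpha=\frac1\alpha\begin{pmatrix}\beta B^TB&(1-\alpha)B^T\\(1-\alpha)B&\beta^{-1}I\end{pmatrix}. \tag{1.3}$$

Their $\xi>0$ is expressed through $\alpha$, $\beta$, the constraint matrices, and an error bound constant. In their Remark 3.1 they use this expression to explain why very large and very small penalties should be avoided.

Much is known about such rates. Boley [2] gave a spectral analysis under uniqueness and strict complementarity. Error bound analyses for piecewise linear-quadratic problems appear in [1, 17, 21, 23], but an error bound constant determines the iteration count only up to a square. Explicit parameter rules for classes of quadratic programs are derived in [9, 18]. The bounds in [10, 16] are tight or nearly tight over classes of smooth, strongly convex problems. For locally polyhedral, nondegenerate problems the local rate does not depend on $\beta$ [14]. To our knowledge, no earlier result compares, up to absolute constants, the actual speeds at two parameter choices on a general problem (1.1), or says which dependences on the parameters can occur.

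This paper addresses both questions. Call $v$ *admissible* if $B^T\lambda\in\partial\theta_2(y)$. Every iterate $v^k$ with $k\ge1$ is admissible. We exclude the trivial case in which all admissible points lie in $\Omega^*$. Let $N(\alpha,\beta)$ be the least $k\ge1$ such that

$$\operatorname{dist}_{H_\alpha}(v^k,\Omega^*)\le\tfrac12\operatorname{dist}_{H_\alpha}(v^0,\Omega^*)$$

for all admissible $v^0$ in some neighborhood of $\Omega^*$. This number is finite by local linear convergence [12, 23]. Since (1.3) gives $N\le\lceil\ln4/\ln(1+\xi)\rceil$, a lower bound on $N$ limits every improvement of $\xi$.

Set $M(\alpha,\beta)=\alpha N(\alpha,\beta)$. For two parameter pairs $(\alpha,\beta)$ and $(\alpha_0,\beta_0)$, put

$$\delta=2-\alpha,\qquad\delta_0=2-\alpha_0,\qquad\kappa=\max\{\beta/\beta_0,\ \beta_0/\beta\}.$$

We prove that, up to an absolute constant, every problem (1.1) satisfies

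$$M(\alpha,\beta)\gtrsim\min\left\{\frac{M(\alpha_0,\beta_0)}{\kappa},\ \frac{1+\delta_0M(\alpha_0,\beta_0)}{\delta}\right\}. \tag{1.4}$$

If $\Omega^*$ is a singleton, there are also $a_1,a_2\ge0$ and $c\ge1$ such that

$$h+\frac{c^2}{\delta+h}\ \lesssim\ M(\alpha,\beta)\ \lesssim\ h+\frac{c^2}{\delta},\qquad h=h(\beta):=\frac{a_1}\beta+a_2\beta. \tag{1.5}$$

Neither statement requires strict complementarity or strong convexity.

Our main result is the converse. For any $\bar\alpha<2$, every function satisfying (1.4) and (1.5) on $(0,\bar\alpha]\times(0,\infty)$ agrees, up to constant factors, with the function $M$ of a standard-form quadratic program with a unique KKT point. Here are some consequences.

- Missing the best penalty by a factor $\kappa$ multiplies $N$ by at most $O(\kappa)$, however ill-conditioned the problem is. This order is attained.
- At a fixed penalty, no relaxation factor improves on $\alpha=1$ by more than an absolute constant. The possible loss, of order $1/(\alpha(2-\alpha))$, is attained.
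- The function $N(1,\cdot)$ can have arbitrarily many valleys of arbitrary depth, so avoiding extreme penalties does not ensure a good one.

Section 2 collects preliminaries. Section 3 proves (1.4) and (1.5), section 4 proves the converse, and section 5 concludes.

## 2. Preliminaries

### 2.1. Notation

Norms without a subscript are Euclidean or spectral. We write $U\lesssim V$ if $U\le CV$ for an absolute constant $C$, independent of the problem, its dimensions, and all parameters. We write $U\asymp V$ if $U\lesssim V\lesssim U$.

### 2.2. The Douglas–Rachford form

We recall the reformulation of [5] in a convenient scaling. Fix a KKT point $(x^*,y^*,\lambda^*)$ and set

$$\Gamma_1=\{(A(x-x^*),\ \lambda-\lambda^*):A^T\lambda\in\partial\theta_1(x)\},$$
$$\Gamma_2=\{(B(y^*-y),\ \lambda^*-\lambda):B^T\lambda\in\partial\theta_2(y)\}.$$

Each $\Gamma_i$ contains the origin, is cyclically monotone, and is a finite union of polyhedra.

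Every $z\in\mathbb R^l$ can be written as $\sqrt\beta p+u/\sqrt\beta$ with $(p,u)\in\Gamma_i$. For $i=1$, minimize $\theta_1(x)-x^TA^T\lambda^*+\frac12\|\sqrt\beta A(x-x^*)-z\|^2$. This quadratic program is bounded below, so it has a solution, and its optimality condition gives the representation. The case $i=2$ is the same. By monotonicity the representation is unique, and

$$R_{i,\beta}\big(\sqrt\beta p+u/\sqrt\beta\big):=\sqrt\beta p-u/\sqrt\beta$$

defines a nonexpansive map fixing $0$. Put

$$R_\beta=R_{1,\beta}R_{2,\beta},\qquad w_\beta=\tfrac12(I-R_\beta),\qquad T_{\alpha,\beta}=I-\alpha w_\beta=(1-\tfrac\alpha2)I+\tfrac\alpha2R_\beta.$$

We omit subscripts when they are clear. Expanding the square gives

$$\|z\|^2-\|Tz\|^2=\alpha\delta\|w(z)\|^2+\tfrac\alpha2\big(\|z\|^2-\|R_\beta z\|^2\big). \tag{2.1}$$

An admissible $v$ gives $(q,\mu)=(B(y^*-y),\lambda^*-\lambda)\in\Gamma_2$ and $z=\sqrt\beta q+\mu/\sqrt\beta$. The map $v\mapsto z$ is a homeomorphism onto $\mathbb R^l$. The $x$-step of (1.2) finds $(p,u)\in\Gamma_1$ with $u+\mu=\beta(q-p)$, that is, with $\sqrt\beta p+u/\sqrt\beta=R_{2,\beta}z$. Hence

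$$w(z)=\sqrt\beta(q-p)=(u+\mu)/\sqrt\beta,\qquad z-w(z)=\sqrt\beta q-u/\sqrt\beta. \tag{2.2}$$

The other two steps give $z^{k+1}=Tz^k$. The set $\Omega^*$ corresponds to the fixed point set $Z$ of $T$. Let $d(z)=\operatorname{dist}(z,Z)$. Both $d$ and $\|w\|$ are nonincreasing along orbits.

If $\bar v\in\Omega^*$ corresponds to $\bar z$, then

$$\alpha\|v-\bar v\|_{H_\alpha}^2=(1-\tfrac\alpha2)\|z-\bar z\|^2+\tfrac\alpha2\|R_{2,\beta}z-R_{2,\beta}\bar z\|^2.$$

It follows that $d(z^{k+1})\le\sqrt\alpha\operatorname{dist}_{H_\alpha}(v^k,\Omega^*)\le d(z^k)$. Defining $N$ by $d(T^kz)\le d(z)/2$ near $Z$ therefore changes it by at most one, and so by at most a factor of two. We use this definition from now on.

### 2.3. Reduction to cones

Near the origin, $\Gamma_i$ coincides with a cone. By scaling, this cone is cyclically monotone and has the representation property above. Replacing both $\Gamma_i$ by their cones gives the *conic problem* at $v^*$. Its map $T$ is positively homogeneous and agrees with the original map on a ball around $0$. That ball is invariant, and the two functions $d$ agree on the ball of half the radius.

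Thus halving in $k$ steps holds near $v^*$ if and only if it holds on all of $\mathbb R^l$ for the conic problem. So $N$ is the maximum, over $v^*\in\Omega^*$, of the values of $N$ for the conic problems. Those with $Z=\mathbb R^l$ have $N=1$ and can be ignored, because there are others at the boundary of the original set $Z$.

**Lemma 2.1.** *A conic problem with $Z\ne\mathbb R^l$ satisfies*

$$p^Tu'\le\sqrt{(p^Tu)(p'^Tu')}\qquad\forall\,(p,u),(p',u')\in\Gamma_i, \tag{2.3}$$

$$\|z\|^2-\|T^kz\|^2\le d(z)^2-d(T^kz)^2. \tag{2.4}$$

*Moreover, $\|w(z)\|\le d(z)$ and $M\ge\frac12$.*

*Proof.* A cyclically monotone set lies in the graph of $\partial\varphi$ for a closed proper convex function $\varphi$ [19, Theorem 24.8]. Normalize $\varphi(0)=0$. Since $tu\in\partial\varphi(tp)$ for $t\ge0$, integration gives $\varphi(p)=p^Tu/2$. The subgradient inequality at $p'$ now reads $2p^Tu'\le p^Tu+p'^Tu'$. Replacing $(p',u')$ by $t(p',u')$ and optimizing over $t>0$ gives (2.3).

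Let $\bar z$ be the point of $Z$ nearest to $z$. As $Z$ is a cone, $\|T^kz-t\bar z\|\le\|z-t\bar z\|$ for all $t>0$. Letting $t\to\infty$ gives $\bar z^T(T^kz-z)\ge0$. Hence

$$\|z\|^2-\|T^kz\|^2\le\|z-\bar z\|^2-\|T^kz-\bar z\|^2,$$

which implies (2.4).

Finally, $2\|w(z)\|\le\|z-\bar z\|+\|R_\beta z-\bar z\|\le2d(z)$. Thus $d(T^kz)\ge(1-k\alpha)d(z)$, and $\alpha N\ge\frac12$. ∎

### 2.4. Two facts on nonexpansive maps

The first fact is a form of Chernoff's lemma [3, 15]. The second is a discrete analogue of the resolvent estimate in [22]. We include the short proofs.

**Lemma 2.2.** *Let $U$ be nonexpansive, $V=(1-\vartheta)I+\vartheta U$ with $0<\vartheta\le1$, $j\ge1$, and $i=\lfloor j/\vartheta\rfloor$. Then*

$$\|V^iz-U^jz\|^2\le2j(1-\vartheta)\|z-Uz\|^2.$$

*Proof.* Let $X_i$ be binomial with parameters $i$ and $\vartheta$. For all integers $i,j\ge0$,

$$\|V^iz-U^jz\|\le\mathbb E|X_i-j|\cdot\|z-Uz\|.$$

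This is clear if $i=0$ or $j=0$. It follows in general by induction from

$$\|V^{i+1}z-U^jz\|\le(1-\vartheta)\|V^iz-U^jz\|+\vartheta\|V^iz-U^{j-1}z\|.$$

For $i=\lfloor j/\vartheta\rfloor$ we have $0\le j-i\vartheta\le\min\{1,j(1-\vartheta)\}$. Therefore $\mathbb E|X_i-j|^2=i\vartheta(1-\vartheta)+(j-i\vartheta)^2\le2j(1-\vartheta)$. ∎

**Lemma 2.3.** *Let $T$ be a matrix with $\|T\|\le1$ and no eigenvalue of modulus one. Then*

$$\min\{k\ge1:\|T^k\|\le\tfrac12\}\asymp\rho:=\max_{|\zeta|=1}\|(\zeta I-T)^{-1}\|.$$

*Proof.* If $\|T^k\|\le\frac12$, then $\rho\le\sum_{j\ge0}\|T^j\|\le2k$. Conversely, let $f_j=\min\{j,2n-j\}T^jz$ for $0\le j\le2n$, and $f_j=0$ otherwise. Parseval's identity gives the middle inequality in

$$\tfrac23n^3\|T^{2n}z\|^2\le\sum_j\|f_j\|^2\le\rho^2\sum_j\|f_{j+1}-Tf_j\|^2\le2n\rho^2\|z\|^2.$$

Take $n=\lceil4\rho\rceil$ and note that $\rho\ge\frac12$. ∎

## 3. Restrictions on the parameter dependence

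We first compare orbits of a conic problem for two penalties. They can separate only as far as one of them loses norm. The idea resembles Haraux's comparison of damped and undamped oscillations [13].

**Lemma 3.1.** *Let $\sigma=(\kappa-1)^2/(4\kappa)$. A conic problem satisfies*

$$\|R_\beta z-R_{\beta_0}z\|^2\le\sigma\big(\|z\|^2-\|R_{\beta_0}z\|^2\big), \tag{3.1}$$

$$\|T_{\alpha,\beta}^kz-T_{\alpha,\beta_0}^kz\|^2\le\sigma\big(\|z\|^2-\|T_{\alpha,\beta_0}^kz\|^2\big). \tag{3.2}$$

*In particular, $Z$ and $d$ do not depend on the parameters.*

*Proof.* Let $z=\sqrt\beta p+u/\sqrt\beta$ and $z_0=\sqrt{\beta_0}p_0+u_0/\sqrt{\beta_0}$, with both pairs in $\Gamma_i$. Put $g=p^Tu$ and $g_0=p_0^Tu_0$. By (2.3),

$$\begin{aligned}
\|R_{i,\beta}z-R_{i,\beta_0}z_0\|^2-\|z-z_0\|^2
&=-4\big(\sqrt\beta p-\sqrt{\beta_0}p_0\big)^T\big(u/\sqrt\beta-u_0/\sqrt{\beta_0}\big)\\
&\le-4g-4g_0+4(\kappa^{1/2}+\kappa^{-1/2})\sqrt{gg_0}\\
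&\le4\sigma g_0=\sigma\big(\|z_0\|^2-\|R_{i,\beta_0}z_0\|^2\big).
\end{aligned}$$

The last inequality comes from maximizing over $g\ge0$. Thus the map $(z,z_0)\mapsto(R_{i,\beta}z,R_{i,\beta_0}z_0)$ does not increase the convex function $\|z-z_0\|^2+\sigma\|z_0\|^2$. This property is preserved by composition and by averaging with the identity. Starting from $z_0=z$ gives both inequalities. By (3.1), every fixed point of $R_{\beta_0}$ is fixed by $R_\beta$. ∎

With this lemma we can change both parameters at once.

**Theorem 3.1.** *Every problem (1.1) under the standing assumptions satisfies (1.4) for all $\alpha,\alpha_0\in(0,2)$ and $\beta,\beta_0>0$.*

*Proof.* By section 2.3, it suffices to treat a conic problem that attains $N(\alpha_0,\beta_0)$. Write $N,M$ for the values at $(\alpha,\beta)$, and $M_0,T_0$ for those at $(\alpha_0,\beta_0)$. We first show that

$$M_0\lesssim\Lambda M,\qquad\Lambda:=\kappa+\delta/\delta_0. \tag{3.3}$$

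There are integers $k\ge N$ and $m\ge1$ with $\alpha_0m\le M+2$ and

$$\|T_{\alpha,\beta}^kz-T_{\alpha_0,\beta}^mz\|^2\le4\alpha_0m\,|\alpha-\alpha_0|\,\|w_\beta(z)\|^2\qquad\forall z. \tag{3.4}$$

If $\alpha_0\le\alpha$, take $k=N$ and $m=\lfloor\alpha N/\alpha_0\rfloor$, so that $\alpha N\le2\alpha_0m$. If $\alpha_0>\alpha$, take $m=\lceil\alpha N/\alpha_0\rceil$ and $k=\lfloor\alpha_0m/\alpha\rfloor$. In each case (3.4) follows from Lemma 2.2, with $U$ the map that has the larger relaxation factor.

Let $d(z)=1$ and $\ell=1-d(T_0^{2m}z)^2$. For some $0\le j<m$, the point $z_1=T_0^jz$ satisfies $d(z_1)^2-d(T_0z_1)^2\le\ell/m$. By (2.4),

$$\|z_1\|^2-\|T_0z_1\|^2\le\ell/m,\qquad\|z_1\|^2-\|T_0^mz_1\|^2\le\ell.$$

The first inequality, together with (2.1) and (3.1), gives

$$\|w_{\beta_0}(z_1)\|^2\le\frac{\ell}{\alpha_0\delta_0m},\qquad\|w_\beta(z_1)-w_{\beta_0}(z_1)\|^2\le\frac{\sigma\ell}{2\alpha_0m}.$$

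We pass from $T_0^m$ to $T_{\alpha_0,\beta}^m$ by (3.2), and then to $T_{\alpha,\beta}^k$ by (3.4). Since $\sigma\le\kappa$ and $|\alpha-\alpha_0|\le\min\{2,\delta+\delta_0\}$, we obtain

$$\|T_0^mz_1-T_{\alpha,\beta}^kz_1\|\le\sqrt{\sigma\ell}+2\sqrt{|\alpha-\alpha_0|(2/\delta_0+\sigma)\ell}\le C\sqrt{\Lambda\ell}$$

with $C$ absolute. Because $k\ge N$,

$$1-\sqrt\ell\le\sqrt{1-\ell}\le d(T_0^mz_1)\le\tfrac12+C\sqrt{\Lambda\ell}.$$

Hence $\ell\gtrsim1/\Lambda$. By homogeneity, $O(\Lambda)$ applications of $T_0^{2m}$ halve $d$ from any start. So $M_0\lesssim\Lambda\alpha_0m\le\Lambda(M+2)$, and (3.3) follows from $M\ge\frac12$.

Suppose now that $M>1/(4\delta)$. By (3.3), either $M\gtrsim M_0/\kappa$ or $M\gtrsim\delta_0M_0/\delta$. In the latter case $M\gtrsim(1+\delta_0M_0)/\delta$, so (1.4) holds in both cases.

Suppose finally that $M\le1/(4\delta)$. Then $\delta\le\frac12$ and $N\le M$. We claim that $M_0\lesssim\kappa M$, which implies (1.4). For $\alpha_0\le\alpha$ this follows from (3.3). For $\alpha_0>\alpha$ we have $\|T_{\alpha_0,\beta}z-T_{\alpha,\beta}z\|\le\delta\,d(z)$, and hence

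$$\|T_{\alpha_0,\beta}^Nz-T_{\alpha,\beta}^Nz\|\le N\delta\,d(z)\le d(z)/4.$$

Thus $T_{\alpha_0,\beta}^N$ multiplies $d$ by at most $\frac34$, and $N(\alpha_0,\beta)\le3N$. Applying (3.3) to the pairs $(\alpha_0,\beta)$ and $(\alpha_0,\beta_0)$ proves the claim. ∎

*Remark 3.1.* Theorem 3.1 fails for monotone affine variational inequalities, the framework used in [12]. Let $\Gamma_1$ be the graph of the rotation $J$ of $\mathbb R^2$ by a right angle, and let $\Gamma_2=\mathbb R^2\times\{0\}$. Then $T_{1,\beta}=(I+J/\beta)^{-1}$, so $N(1,\beta)\asymp\beta^2$ for $\beta\ge1$. The symmetry of the quadratic program enters through (2.3).

For the rest of this section $\Omega^*$ is a singleton. We work with its conic problem, so $Z=\{0\}$.

A *configuration* is a tuple $X=(p,u,q,\mu)$ with $(p,u)\in\Gamma_1$ and $(q,\mu)\in\Gamma_2$. Its residuals and its gap are

$$r=q-p,\qquad s=u+\mu,\qquad g=p^Tu+q^T\mu=q^Ts-r^Tu\ge0.$$

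For two configurations, (2.3) and the Cauchy–Schwarz inequality give

$$[X,X']:=q^Ts'-r^Tu'=p^Tu'+q^T\mu'\le\sqrt{gg'}. \tag{3.5}$$

The configurations with $s=\beta r$ are exactly those produced by an ADMM step. For them, (2.2) gives $w=\sqrt\beta r$ and $g=(z-w)^Tw$, so

$$\|z\|^2-\|Tz\|^2=\alpha\big(\delta\|w\|^2+2g\big). \tag{3.6}$$

We will use both terms on the right. A gap and a residual are combined in a related way in [6].

**Lemma 3.2.** *Every $(r,s)\in\mathbb R^l\times\mathbb R^l$ is the pair of residuals of some configuration.*

*Proof.* Take $\alpha=\beta=1$. By (3.6), compactness, and homogeneity, $\|Tz\|\le\varrho\|z\|$ for some $\varrho<1$. Translating $\Gamma_1$ by $(r,-s)$ replaces $R_{1,1}z$ by $R_{1,1}(z-r+s)+r+s$. This changes $T$ by a bounded amount, so the new map sends a large ball into itself. By Brouwer's theorem it has a fixed point. This gives $(q,\mu)\in\Gamma_2$ with $(q-r,s-\mu)\in\Gamma_1$. ∎

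Let $a_1,a_2\ge0$ and $c\ge1$ be the least constants such that all configurations satisfy

$$\begin{aligned}
s=0\ &\Longrightarrow\ g\le a_1\|r\|^2,\quad\|q\|\le c\|r\|,\\
r=0\ &\Longrightarrow\ g\le a_2\|s\|^2,\quad\|u\|\le c\|s\|.
\end{aligned} \tag{3.7}$$

They do not depend on $\alpha$ or $\beta$. The next lemma shows that they are finite and control each ADMM step.

**Lemma 3.3.** *Let $\tau=\max_{z\ne0}\|z\|/\|w_\beta(z)\|$ and $h=a_1/\beta+a_2\beta$. Then $h\le2\tau$ and $c\le2\tau$. Moreover, every ADMM step satisfies*

$$\|z\|\le\sqrt{2hg}+3c\|w\|,\qquad g\le5h\|w\|^2. \tag{3.8}$$

*Proof.* Note that $1\le\tau<\infty$. By Lemma 3.2, each $w'\in\mathbb R^l$ comes from a configuration $X'$ with $r'=w'/\sqrt\beta$ and $s'=\sqrt\beta w'$. Monotonicity gives $\sqrt\beta\|q'\|\le\|z'\|$ and $\|u'\|/\sqrt\beta\le\|R_{2,\beta}z'\|\le\|z'\|$. Therefore

$$\sqrt\beta\|q'\|\le\tau\|w'\|,\qquad\|u'\|/\sqrt\beta\le\tau\|w'\|,\qquad g'\le\tau\|w'\|^2.$$

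Let $X$ be any configuration. Apply (3.5) to $[X,X']$ with $w'=q$, and to $[X',X]$ with $w'=-u$. This yields

$$\sqrt\beta\|q\|\le\sqrt{\tau g}+\tau\sqrt\beta\|r\|,\qquad\|u\|/\sqrt\beta\le\sqrt{\tau g}+\tau\|s\|/\sqrt\beta.$$

If $r=0$, then $g\le\|q\|\|s\|$, so $g\le\tau\|s\|^2/\beta$ and $\|u\|\le2\tau\|s\|$. If $s=0$, then $g\le\|u\|\|r\|$, so $g\le\tau\beta\|r\|^2$ and $\|q\|\le2\tau\|r\|$. Hence $h\le2\tau$ and $c\le2\tau$.

Next apply (3.5) to $[X,X']$ with $(r',s')=(0,q)$, and to $[X',X]$ with $(r',s')=(-u,0)$. By (3.7),

$$\|q\|\le\sqrt{a_2g}+c\|r\|,\qquad\|u\|\le\sqrt{a_1g}+c\|s\|.$$

For an ADMM step, $z=w+\sqrt\beta q-u/\sqrt\beta$. The first inequality in (3.8) follows.

For the second, choose configurations $X_\pm$ with residuals $(\pm r,0)$ and $Y_\pm$ with residuals $(0,\pm s)$. By the definition of the bracket,

$$[X,Y_+]+[X_+,X]=g+[X_+,Y_+],$$

and the four numbers $[X_\pm,Y_\pm]$, with independent signs, sum to zero. Thus

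$$g=[X,Y_+]+[X_+,X]+[X_+,Y_-]+[X_-,Y_+]+[X_-,Y_-].$$

Put $t_1=\sqrt{a_1}\|r\|$ and $t_2=\sqrt{a_2}\|s\|$. By (3.5) and (3.7),

$$g\le\sqrt g\,(t_1+t_2)+3t_1t_2\le\tfrac12g+\tfrac52(t_1^2+t_2^2).$$

Since $t_1^2+t_2^2=h\|w\|^2$, the proof is complete. ∎

**Theorem 3.2.** *If $\Omega^*$ is a singleton, then (1.5) holds for all $\alpha\in(0,2)$ and $\beta>0$, with the constants defined by (3.7).*

*Proof.* By (3.8) and the Cauchy–Schwarz inequality, $\|z\|^2\le(h+9c^2/\delta)(2g+\delta\|w\|^2)$. Hence (3.6) gives

$$\|Tz\|^2\le\Big(1-\frac{\alpha}{h+9c^2/\delta}\Big)\|z\|^2,$$

which proves the upper bound.

For the lower bound, start at a unit vector with $\|w(z)\|=1/\tau$. The residual never increases. By (3.6) and (3.8), each step therefore lowers the squared norm by at most $\alpha(\delta+10h)/\tau^2$. Halving the norm requires a total decrease of $\frac34$, so

$$M\gtrsim\frac{\tau^2}{\delta+h}\gtrsim\frac{h^2+c^2}{\delta+h}\gtrsim h+\frac{c^2}{\delta+h}.$$

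The last step uses $\delta h\le2h\le h^2+c^2$. ∎

## 4. Quadratic programs with a prescribed parameter dependence

We now prove the converse. The first step writes a family of linear iterations as ADMM for standard-form quadratic programs. It is an instance of the partial inverse construction of [20].

**Lemma 4.1.** *Let $P_1,P_2$ be nonnegative diagonal matrices and $E$ a symmetric matrix of the same order. There is a convex quadratic program in standard form, with a unique and strictly complementary KKT point, whose conic problem has*

$$T_{\alpha,\beta}=I-\alpha(I+W)^{-1},\qquad W=\begin{pmatrix}\beta P_1&E\\-E&P_2/\beta\end{pmatrix}. \tag{4.1}$$

*Proof.* Let $\mathbf 1$ be the vector of ones and $P_1^+$ the pseudoinverse of $P_1$. For $x=(x_1,x_2)$, put $\pi(x)=x_1-\mathbf 1+Ex_2$. Consider

$$\min\ \tfrac12\pi(x)^TP_1^+\pi(x)+\tfrac12x_2^TP_2x_2+\mathbf 1^Tx_2\quad\text{s.t.}\quad\pi(x)\in\operatorname{range}P_1,\quad x\ge0.$$

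Use the usual splitting $x-y=0$, where $\theta_1$ contains the objective and the equality constraints, and $\theta_2$ is the indicator function of $y\ge0$. Then $x^*=y^*=(\mathbf 1,0)$, $\lambda^*=(0,\mathbf 1)$ is a strictly complementary KKT point. The cones are

$$\Gamma_1:\ p_1=P_1u_1-Ep_2,\ \ u_2=Eu_1+P_2p_2;\qquad\Gamma_2:\ q_2=0,\ \ \mu_1=0.$$

By (2.2), $w=(u_1/\sqrt\beta,\,-\sqrt\beta p_2)$ and $z-w=(\sqrt\beta p_1,\,-u_2/\sqrt\beta)=Ww$. This proves (4.1). Since $I-T$ is invertible, the KKT point is isolated, and by convexity it is unique. ∎

The family (4.1) is closed under direct sums, up to a permutation of coordinates. The function $M$ of a direct sum is the maximum over the summands. Exchanging $P_1$ and $P_2$ turns $M(\alpha,\beta)$ into $M(\alpha,1/\beta)$, as conjugation by $\left(\begin{smallmatrix}0&I\\-I&0\end{smallmatrix}\right)$ shows.

Our building block consists of two coupled oscillators. Let $\omega\ge1$ and $0\le\gamma\le\omega/2$. Let $e_0$ be a nonnegative multiple of $1/\beta$, and let $e_1\le e_2$ be nonnegative multiples of $\beta$. Set

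$$W=\begin{pmatrix}\operatorname{diag}(e_1,e_2)&E\\-E&e_0I_2\end{pmatrix},\qquad E=\begin{pmatrix}\omega^2&\omega\gamma\\\omega\gamma&\omega^2\end{pmatrix}^{1/2}. \tag{4.2}$$

We require $e_2>0$ if $\gamma>0$. If $\gamma=0$, we read $\gamma/e_2$ and $\gamma^2/e_2$ as zero.

Strong damping of the second oscillator decouples it from the first, an effect known for lossy systems [7]. It produces the term $\gamma^2/e_2$ below, which decreases in $\beta$ and is available even when $e_0=0$.

**Lemma 4.2.** *For the block (4.2),*

$$e_0+e_2+\frac{\omega^2}{\delta+e_0+e_1+\gamma^2/e_2}\ \lesssim\ M\ \lesssim\ e_0+e_2+\frac{\omega^2}{\delta+D},$$

*where $D=e_0+e_1+\min\{e_2,\gamma^2/e_2\}$.*

*Proof.* Let $G$ and $S$ be the symmetric and skew parts of $W$, and put $e=e_0+e_2$. The singular values of $S$ lie in $[\omega/2,2\omega]$. Hence $\Lambda:=\|I+W\|\asymp\omega+e$.

For $t\in\mathbb R$, put

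$$\eta=\delta/2,\qquad\nu=\alpha/2+\mathrm it,\qquad\zeta=1-\alpha/\nu,\qquad V=I+W-\nu I=W+(\eta-\mathrm it)I.$$

Then $\zeta$ runs over the unit circle except for $1$. The matrix $V$ is invertible because $\eta>0$, and

$$\alpha(\zeta I-T)^{-1}=-\nu(I+W)V^{-1}=-\nu I-\nu^2V^{-1}. \tag{4.3}$$

Also $\alpha(I-T)^{-1}=I+W$. By Lemma 2.3, $M$ is comparable to the largest norm of these matrices. In particular, $M\gtrsim\omega+e$.

*Lower bound.* Take $t=\omega$ and $X=(\phi,\mathrm iE\phi/\omega)$ with $\phi=(1,-\mathrm i\gamma/e_2)$. Direct multiplication gives

$$VX=\eta X+\big(e_1+\gamma^2/e_2,\ 0,\ \mathrm ie_0E\phi/\omega\big).$$

Since $\|X\|\ge1$, we get $\|V^{-1}\|\ge(\eta+e_0+e_1+\gamma^2/e_2)^{-1}$. The norm of (4.3) is at least $\omega^2\|V^{-1}\|-2\omega$. Together with $M\gtrsim\omega+e$, this proves the lower bound.

*Upper bound.* If $|\nu|\ge2\Lambda$, then $\|V^{-1}\|\le2/|\nu|$, and (4.3) has norm at most $2\Lambda$. Assume $|\nu|<2\Lambda$. Then its norm is at most $2\Lambda+(1+t^2)/\rho$, where $\rho$ is the least singular value of $V$.

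Choose a unit vector $X=(\phi,\psi)\in\mathbb C^2\times\mathbb C^2$ with $\|VX\|=\rho$. The real part of $\langle VX,X\rangle$ gives

$$\eta+e_1|\phi_1|^2+e_2|\phi_2|^2+e_0\|\psi\|^2\le\rho. \tag{4.4}$$

Suppose first that $\rho>|t|/2$. By (4.4), $\|(G+\eta I)X\|^2\le(1+e)\rho$. Therefore

$$\tfrac12\le\|SX\|\le\rho+|t|+\sqrt{(1+e)\rho}\le3\rho+\sqrt{(1+e)\rho}.$$

Thus $1/\rho\lesssim1+e$, and $(1+t^2)/\rho\lesssim1+e+|t|\lesssim\Lambda$.

Suppose next that $\rho\le|t|/2$. The imaginary part of $\langle VX,X\rangle$ gives $|t|\le\rho+2\omega$, so $|t|\le4\omega$ and $\rho\le2\omega$. The imaginary part of $\langle VX,(\phi,-\psi)\rangle$ gives

$$|t|\,\big|\|\phi\|^2-\|\psi\|^2\big|\le\rho.$$

Hence $\|\phi\|^2,\|\psi\|^2\ge\frac14$, and (4.4) yields $\eta+e_0+e_1\le4\rho$.

We claim that also $\min\{e_2,\gamma^2/e_2\}\lesssim\rho$. This is trivial if $\gamma=0$, and it follows from (4.4) if $|\phi_2|^2\ge\frac18$. Otherwise $|\phi_1|^2\ge\frac18$. Put

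$$\chi=e_0+\eta-\mathrm it,\qquad\Delta=\chi(e_1+\eta-\mathrm it)+\omega^2,$$

and note that $|\chi|\lesssim\omega$. Multiply the first block of $VX$ by $\chi$ and subtract $E$ times the second block. This eliminates $\psi$ and leaves

$$|\Delta\phi_1+\omega\gamma\phi_2|\lesssim\omega\rho,\qquad|\Delta\phi_2+\chi(e_2-e_1)\phi_2+\omega\gamma\phi_1|\lesssim\omega\rho.$$

The first estimate gives $|\Delta|\lesssim\omega(\rho+\gamma|\phi_2|)$. Substituting in the second and using (4.4), we find

$$\gamma\lesssim\rho+\gamma|\phi_2|^2+e_2|\phi_2|\le\rho+\gamma\rho/e_2+\sqrt{e_2\rho}.$$

So $\rho\gtrsim\min\{\gamma,e_2,\gamma^2/e_2\}=\min\{e_2,\gamma^2/e_2\}$, as claimed. In this case, therefore, $(1+t^2)/\rho\lesssim\omega^2/(\delta+D)$.

We have shown that $M\lesssim\omega+e+\omega^2/(\delta+D)$. The term $\omega$ can be dropped. Indeed, either $e\ge\omega$, or $\delta+D\le2+2e\le4\omega$. ∎

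We can now prove the main result. One block produces the lower bound in (1.5). Further blocks raise $M$ to the target value at selected points, and (1.4) ensures that they do not overshoot elsewhere.

**Theorem 4.1.** *Let $\bar\alpha<2$, $K\ge1$, $a_1,a_2\ge0$, $c\ge1$, and $h=a_1/\beta+a_2\beta$. Let $F$ be a positive function on a set $\mathcal P\subseteq(0,\bar\alpha]\times(0,\infty)$. Suppose that, for all $(\alpha,\beta),(\alpha_0,\beta_0)\in\mathcal P$,*

$$KF(\alpha,\beta)\ge\min\left\{\frac{F(\alpha_0,\beta_0)}\kappa,\ \frac{1+\delta_0F(\alpha_0,\beta_0)}\delta\right\}, \tag{4.5}$$

$$\frac1K\Big(h+\frac{c^2}{\delta+h}\Big)\le F(\alpha,\beta)\le K\Big(h+\frac{c^2}\delta\Big). \tag{4.6}$$

*Then there is a convex quadratic program in standard form, with a unique and strictly complementary KKT point, for which*

$$K^{-2}F(\alpha,\beta)\lesssim M(\alpha,\beta)\lesssim KF(\alpha,\beta)\qquad\forall\,(\alpha,\beta)\in\mathcal P.$$

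*The implied constants are absolute. In particular, they do not depend on $\bar\alpha$.*

*Proof.* Put $L=h+c^2/(\delta+h)$. The *base block* is (4.2) with

$$\omega=c,\qquad\gamma=0,\qquad e_0=a_1/\beta,\qquad e_1=e_2=a_2\beta.$$

By Lemma 4.2 it has $M\asymp L$, and $L\le KF$ by (4.6).

Call a point of $\mathcal P$ *exceptional* if $F>16KL$ there. Let $(\alpha_0,\beta_0)$ be exceptional, and set

$$n=F(\alpha_0,\beta_0)/K,\qquad h_0=h(\beta_0),\qquad\varepsilon=\delta_0+1/n.$$

We have $16h_0<n\le h_0+c^2/\delta_0$, so $n\le2c^2/\delta_0$. We also have $\delta_0+h_0>16c^2/n\ge4\delta_0+8/n$. Consequently

$$3\varepsilon\le h_0\le\frac n{16}\le\frac{c^2}{8\delta_0},\qquad1\le n\varepsilon=1+\delta_0n\le3c^2. \tag{4.7}$$

We construct a block for this point. The hypotheses are invariant under replacing $\beta$ by $1/\beta$ and exchanging $a_1$ with $a_2$. By the symmetry noted after Lemma 4.1, we may assume $a_2\beta_0\ge h_0/2$, so that $a_2\beta_0\ge\varepsilon$. Take

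$$\omega^2=n\varepsilon,\quad\gamma^2=\varepsilon a_2\beta_0,\quad e_0=\frac{\min\{a_1,\varepsilon\beta_0\}}\beta,\quad e_1=\frac{\varepsilon\beta}{\beta_0},\quad e_2=a_2\beta.$$

Then $\omega\ge1$, $\gamma\le\omega/4$, $e_1\le e_2$, $e_0+e_2\le h$, and $\gamma^2/e_2=\varepsilon\beta_0/\beta$. Denote the function $M$ of this block by $\widetilde M$. Lemma 4.2 gives

$$\widetilde M(\alpha_0,\beta_0)\gtrsim\frac{n\varepsilon}{\delta_0+3\varepsilon}\ge\frac n4. \tag{4.8}$$

At any $\beta$ we have $D\ge\min\{h,\varepsilon\kappa\}$. To see this, suppose that $e_0$ or $\min\{e_2,\gamma^2/e_2\}$ equals $\varepsilon\beta_0/\beta$. Adding $e_1$ then gives $D\ge\varepsilon\kappa$. Otherwise these two terms equal $a_1/\beta$ and $a_2\beta$, and $D\ge h$.

Lemma 4.2 and (4.5)–(4.7) now give, everywhere on $\mathcal P$,

$$\widetilde M\lesssim h+\frac{3c^2}{\delta+h}+\frac{n\varepsilon}{\delta+\varepsilon\kappa}\le3L+\min\Big\{\frac n\kappa,\ \frac{1+\delta_0n}\delta\Big\}\le4KF. \tag{4.9}$$

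It remains to select finitely many blocks. Divide the parameter space into the cells

$$2^i\le\delta<2^{i+1},\qquad2^j\le\beta<2^{j+1}\qquad(i,j\in\mathbb Z).$$

Since $\delta_0\ge2-\bar\alpha$, (4.7) confines $h(\beta_0)$, and hence $\beta_0$, to a compact subset of $(0,\infty)$. (If $a_1=a_2=0$, there are no exceptional points.) Thus only finitely many cells contain exceptional points. Select one exceptional point from each such cell. Apply Lemma 4.1 to the direct sum of their blocks and the base block.

By (4.9), the resulting program has $M\lesssim KF$ on $\mathcal P$. At a point that is not exceptional, $M\gtrsim L\ge F/(16K)$. At an exceptional point $(\alpha,\beta)$, let $(\alpha_0,\beta_0)$ be the selected point in its cell. Theorem 3.1, (4.8), and (4.5) with the two points exchanged give, in turn,

$$M(\alpha,\beta)\gtrsim M(\alpha_0,\beta_0)\gtrsim\frac{F(\alpha_0,\beta_0)}K\ge\frac{F(\alpha,\beta)}{2K^2}.$$

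This completes the proof. ∎

For $\alpha=\alpha_0=1$, the minimum in (4.5) is its first entry. The three theorems then give the following description for the classical method.

**Corollary 4.1.** *Up to absolute constant factors, the functions $\beta\mapsto N(1,\beta)$ of problems (1.1) with singleton $\Omega^*$ are exactly the functions $F$ that satisfy*

$$F(\beta)\lesssim\kappa F(\beta_0)\qquad\text{and}\qquad h+\frac{c^2}{1+h}\lesssim F(\beta)\lesssim h+c^2$$

*for all $\beta,\beta_0>0$ and some $a_1,a_2\ge0$, $c\ge1$.*

*Remark 4.1.* For problems with singleton $\Omega^*$, this makes [12, Remark 3.1] precise. For large $\beta$ we have $N(1,\beta)\asymp a_2\beta$ if $a_2>0$, and $N(1,\beta)\asymp c^2$ if $a_2=0$. Small penalties are governed by $a_1$ in the same way.

Between the extremes there need not be a single valley. Given $Q\ge2$ and an integer $m\ge2$, take $a_1=a_2=1$, $c=Q^m$, and $\mathcal P=\{(1,Q^j):1\le j\le m\}$. Let $F=c^2$ for even $j$ and $F=c^2/Q$ for odd $j$. Theorem 4.1 applies with $K=3$. On the resulting program, successive multiplications of $\beta$ by $Q$ alternately multiply and divide $N$ by a factor of order $Q$.

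The factor $1/(\alpha\delta)$ mentioned in section 1 is attained by the base block with $a_1=a_2=0$, for which $N\asymp c^2/(\alpha\delta)$.

*Remark 4.2.* No choice of $\xi$ in (1.3) describes $N$ in general. Take the two-variable program of Lemma 4.1 with $P_1=1$, $P_2=0$, and $E=\omega\ge1$. Near its solution, $\sqrt\alpha\|v-v^*\|_{H_\alpha}=\|z\|$. At $z=(\omega,1)$ we have $w=(0,1)$ and $g=0$, so (3.6) gives

$$\frac{\|Tz\|^2}{\|z\|^2}\ge\frac{\omega^2}{1+\omega^2}.$$

By scaling $z$, (1.3) forces $\xi\le\omega^{-2}$ for all $\alpha$ and $\beta$. Yet Lemma 4.2, applied to two copies of this program, gives $N(1,\omega)\asymp\omega$.

*Remark 4.3.* The programs of Theorem 4.1 also have the prescribed asymptotic rate. Davies and Simon [4] proved that an $n\times n$ matrix satisfies

$$\|(\zeta I-T)^{-1}\|\le\frac{\cot(\pi/(4n))}{\operatorname{dist}(\zeta,\operatorname{spec}T)}\qquad\text{for }|\zeta|\ge\|T\|.$$

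Our blocks have order four. With Lemma 2.3 this gives $N\asymp1/(1-\varrho)$ for these programs, where $\varrho$ is the spectral radius of $T_{\alpha,\beta}$. For general problems, the results of section 3 concern $N$, and we do not assert (1.4) or the lower bound in (1.5) for asymptotic rates.

## 5. Conclusions

For convex quadratic programs with a unique solution and multiplier, we have determined up to absolute constants how the worst-case local iteration count of generalized ADMM can depend on its two parameters. On any range of relaxation factors bounded away from 2, conditions (1.4) and (1.5) are necessary and sufficient. All of these behaviors already occur for strictly complementary problems in standard form. The comparison (1.4) holds without uniqueness, but we have not characterized the possible functions in that case. Our results are also local, and do not bound the time needed to reach the neighborhood in which they apply.
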